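# Signal-Adaptive Sparse Regression with Arbitrarily Correlated Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irrelevant variables are often collinear. The prediction theory of the Lasso tolerates this, but the theory of removing its bias does not. Feng and Zhang proved that sorted concave penalization attains the rate $\sigma^2\{s+s_1\log(p/s)\}/n$, where $s$ counts the nonzero coefficients and $s_1$ the small ones. Their restricted eigenvalue (RE) condition fails as soon as two irrelevant columns coincide. For white Gaussian noise, we attain this rate in prediction and $\ell_1$ estimation, in expectation and in polynomial time, under an RE condition that controls only the coordinates of the strong signals. Neither $s$ nor $s_1$ needs to be known, and approximate sparsity is allowed. When small signals are rare and $s/p\to0$, the prediction risk matches that of oracle least squares with leading constant one. A further step gives the same rate in $\ell_2$ if the relevant columns have a bounded Gram matrix. Under our condition, global minimizers with sorted concave penalties can lose the entire logarithmic factor. Under the weaker compatibility condition, every estimator can be forced to lose it.

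## 1 Introduction

This paper has two goals. The first is to remove the bias of the Lasso without any assumption on the correlations among irrelevant variables. The second is to locate, among the standard conditions on the design, the point where this stops being possible.

We work in the model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
where $\sigma$ is known and $X=(x_1,\dots,x_p)$ is deterministic with $\|x_j\|_2^2=n$.

For $s$-sparse $\beta^*$, the Slope and a suitably tuned Lasso attain the minimax rate $\sigma^2(s/n)\log(p/s)$ [4, 20]. Their bias keeps them from improving on it when the signal is strong [2]. Concave and multistage methods do improve on it [11, 15, 22, 23]. Feng and Zhang [12, Theorem 6 and Corollary 3] obtained both benefits from sorted concave penalized least squares estimation (PLSE). For suitable local solutions, they bounded the prediction and estimation errors by
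$$O_P(\sigma^2/n)\{s+s_1\log(p/s)\}.\tag{1.2}$$
Ndaoud [17] later used iterative hard thresholding to attain the minimax and oracle rates under restricted isometry, with sharp constants as the isometry constant tends to zero.

All these results on bias removal require the loss to be curved in sparse directions made up of irrelevant variables. The prediction and $\ell_1$ bounds for the Lasso do not. They need only the original RE of [6], evaluated at the true support as in [21]. Buhai [8] exhibited broad classes of designs for which this quantity stays bounded away from zero while the irrelevant columns are arbitrarily correlated with one another. He obtained the rate $\sigma^2(s/n)\log p$ for them, and noted that the usual $\ell_2$ guarantee is unavailable.

It is natural to ask whether (1.2) survives under this weaker condition. We show that it does, with a new estimator. The bound holds in expectation, and the condition is needed only at the set of strong signals. Under the condition of [12], we also reduce the remainder $s/\log(p/s)$ in their comparison with oracle least squares to $s/\log^m(p/s)$, for any prescribed $m$. Two lower bounds complete the picture: global minimizers of sorted concave PLSE fail under our condition, and the condition cannot be relaxed to compatibility.

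Section 2 describes the estimators, Section 3 gives their error bounds, and Section 4 gives the lower bounds. Proofs are in the Appendix.

**Notation:** We write $\overline\Sigma=X^TX/n$, $\|v\|_n=\|v\|_2/\sqrt n$ and $\log_+x=\max(\log x,0)$. The vector $u_T$ equals $u$ on $T$ and zero elsewhere, and $u^\#_j$ is the $j$-th largest of $|u_1|,\dots,|u_p|$. The orthogonal projection onto the span of $\{x_j:j\in T\}$ is $P_T$, and $P_T^\perp=I-P_T$. Dyadic integers are $1,2,4,\dots$. Convex programs are solved exactly, with a fixed measurable rule for ties.

## 2 Multistage estimation with split noise

### 2.1 Sorted levels and copies of the response

The tuning constants are $\phi\in(0,1]$, $A\ge1$, $\gamma\ge1$ and an integer $R\ge2$. For real $k\ge1$ put
$$L_k=2+\log_+\frac pk,\quad \lambda_k=A\sigma\sqrt{\frac{(R+1)L_k}{n}},\quad \theta_k=\gamma\lambda_k,\quad \tau_k=\frac{\phi}{2\sqrt k},\quad r_k=A\sqrt k\,\theta_k,$$
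$$\|u\|_{(k)}=\|Xu\|_n+\tau_k\|u\|_1,\qquad \mathcal A_k(b)=\{j:|b_j|>\theta_k/2\}.$$

Draw $g_0,\dots,g_R$ independently from $N(0,I_n)$, let $\bar g$ be their mean, and set
$$y_i=y+\sigma\sqrt{R+1}\,(g_i-\bar g).$$
Computing covariances shows that $y_0,\dots,y_R$ are independent $N(X\beta^*,(R+1)\sigma^2I_n)$ vectors. Their average is $y$. This device is known as sample cloning or data fission [14, 18].

### 2.2 The pilot estimator

For dyadic $k$, let $b^k$ minimize $\|y_0-Xb\|_n^2/2+\lambda_k\|b\|_1$. Say that $k$ *passes* if
$$|\mathcal A_k(b^k)|\le k/4\quad\text{and}\quad\|b^k-b^{2k}\|_{(k)}\le r_k.$$
Every $k\ge4p$ passes. Let $\hat k$ be the smallest dyadic integer such that all dyadic $k\ge\hat k$ pass, and let $\bar b=b^{\hat k}$. This is a Lepski-type rule as in [4], with an added test on the number of large coefficients.

### 2.3 Cross-fitted forward selection

> **Algorithm 1.**
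>
> *Initialization:* $k=\hat k$, $b=\bar b$, $J=\lceil\log_2L_k\rceil$.
>
> *Phase $i=1,\dots,R$:* Set $T=\emptyset$ and perform $J$ rounds of the following steps.
>
> (a) Replace $T$ by $T\cup\mathcal A_k(b)$.
>
> (b) While $\max_{j\notin T}|x_j^T(y_0-P_Ty_i)|/n>\lambda_k$, add a maximizing $j$ to $T$.
>
> (c) Let $b$ minimize $\|P_Ty_i-Xb\|_n+\tau_k\|b\|_1$ over $\mathbb R^p$.
>
> *Output:* $\tilde b=\bar b+\min\{1,\,r_k/\|b-\bar b\|_{(k)}\}(b-\bar b)$.

Run the pilot and Algorithm 1 on each of the $R+1$ cyclic shifts of $(y_0,\dots,y_R)$. Our estimator $\hat\beta$ is the average of the outputs. For fixed $R$ it requires $O(\log p)$ convex programs and $O(p)$ projections.

Here is the idea, with $L=L_s$ and errors measured in units of $\sigma/\sqrt n$. Under the weak RE condition, thresholding a fit of error $\delta$ misses about $\delta^2/L$ strong variables, but it may admit $\delta\sqrt{s/L}$ false ones. A false variable chosen by looking at the noise can add order $L$ to the squared error. The usual multistage argument therefore stalls at $\delta^2\asymp sL$, the Lasso rate.

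In Algorithm 1, the copy $y_i$ is seen only through projections on a growing subspace. As a result each false variable costs $O(1)$, however many rounds reuse that copy, and the recursion continues towards $\delta^2\asymp s/L$. The mixed residual $y_0-P_Ty_i$ allows the search for missed variables to go on without spoiling this property.

Step (c) is a square-root Lasso [5]. The analysis of step (b) adapts the standard argument for orthogonal greedy algorithms [1], and our conditioning on successive Gaussian projections is in the spirit of [7]. Iterated thresholding of the square-root Lasso, with a fresh subsample at each step, appears in [9].

### 2.4 Spectral reweighting

The estimator $\hat\beta$ may have large, mutually cancelling coefficients on irrelevant variables. For $\ell_2$ estimation we remove them as follows. Let $\gamma'\ge\gamma$ and $\kappa_0=18/\phi^2$.

> **Algorithm 2.**
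>
> *Initialization:* Let $\hat m=\max\{m:\hat\beta^\#_m>\gamma'\lambda_m\}$, with $\max\emptyset=0$. Let $T$ index the $\hat m$ largest $|\hat\beta_j|$. Put $c=\hat\beta_T$ and
> $$\mathscr D=\{\omega\in[0,1]^T:\ 9\,\mathrm{diag}(\omega)\preceq I+\kappa_0\overline\Sigma_{T,T}\}.$$
>
> *Iteration, $\lceil\log_2p\rceil$ times:* Let $\omega$ maximize $\sum_{j\in T}\omega_jc_j^2$ over $\mathscr D$. Then let $c$ minimize $\sum_{j\in T}(1-\omega_j)c_j^2+\kappa_0\|X(c-\hat\beta)\|_n^2$ over vectors supported in $T$.
>
> *Output:* $\check\beta=c$.

This is iteratively reweighted least squares [10], with weights chosen by a semidefinite program. A related use of diagonal weights for ill-conditioned designs is found in [13].

## 3 Properties of the estimators

### 3.1 Restricted eigenvalue conditions

For $S\subseteq\{1,\dots,p\}$ and $\xi>1$, define
$$\mathrm{RE}_0(S;\xi)=\inf\frac{\|Xu\|_n}{\|u_S\|_2},\qquad \mathrm{RE}_2(S;\xi)=\inf\frac{\|Xu\|_n}{\|u\|_2},$$
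where the infima run over $u\ne0$ with $\|u_{S^c}\|_1\le\xi\|u_S\|_1$. We set both to $1$ for $S=\emptyset$. Both are nonincreasing in $S$ and $\xi$, so taking $\xi\le2$ loses nothing.

The compatibility coefficient $\mathrm{RE}_1$ has denominator $\|u_S\|_1/|S|^{1/2}$ instead. The coefficient $\mathrm{RE}_\#$ used in [12] to prove (1.2) is the infimum of $\|Xu\|_n/\|u\|_2$ over a cone containing $\{\|u_{S^c}\|_1\le\xi|S|^{1/2}\|u\|_2\}$. Thus
$$\mathrm{RE}_\#\le \mathrm{RE}_2\le \mathrm{RE}_0\le \mathrm{RE}_1.\tag{3.1}$$

The middle gap is large. Duplicating a column outside $S$ leaves $\mathrm{RE}_0$ unchanged. For $|S|\ge2$ it forces $\mathrm{RE}_\#=0$ and, by Lemma 1(b) below, $\mathrm{RE}_2\le(8/|S|)^{1/2}$. If $\overline\Sigma_{S,S}=I$ and $\overline\Sigma_{S,S^c}=0$, then $\mathrm{RE}_0=1$ whatever $\overline\Sigma_{S^c,S^c}$ may be.

### 3.2 Error bounds

Let $S$ be a set of size $s_0$, let $s_1\ge0$ be real, and suppose that $s=s_0+s_1\in[1,p]$ and
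$$|\beta^*_j|\ge\theta_s\ \text{ for } j\in S,\qquad\|\beta^*_{S^c}\|_1\le s_1\theta_s.\tag{3.2}$$
The vector $\beta^*$ need not have any zero entry. Let $\hat\beta^o$ be the least squares estimator of an oracle who knows $S$ and $\beta^*_{S^c}$. That is, $\hat\beta^o-\beta^*$ is supported in $S$ and $X(\hat\beta^o-\beta^*)=P_S\varepsilon$. We write $L=L_s=2+\log(p/s)$.

**Theorem 1.** *For each $\xi\in(1,2]$ there is a constant $A_0=A_0(\xi)$ with the following property. Let $A\ge A_0$ and $\gamma\ge A_0/\phi^4$. If (3.2) holds and $\mathrm{RE}_0(S;\xi)\ge\phi$, then*
$$\mathbb E\Big\{\|X(\hat\beta-\hat\beta^o)\|_n^2+\frac{\|\hat\beta-\hat\beta^o\|_1^2}{s}\Big\}\le\frac{C\sigma^2}{n}\Big(s_1L+\frac{s}{L^{\alpha}}\Big)\tag{3.3}$$
*with $\alpha=1-2^{1-R}$, where $C$ depends only on $(\xi,\phi,A,\gamma,R)$. If $\mathrm{RE}_2(S;\xi)\ge\phi$, then (3.3) holds with $\alpha=R-1$.*

**Corollary 1.** *Let $A$ and $\gamma$ be as in Theorem 1. Let $S^*=\mathrm{supp}(\beta^*)$, $s=|S^*|\ge1$ and $s_1=\#\{j:0<|\beta_j^*|<\theta_s\}$. Suppose $\mathrm{RE}_0(S^*;\xi)\ge\phi$. Put*
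$$\mathcal L(u)=\|Xu\|_n^2+\|u\|_1^2/s+\|u_{S^*}\|_2^2,$$
*and let $\hat\beta^{ls}$ be the least squares estimator on $S^*$. Then*
$$\mathbb E\mathcal L(\hat\beta-\hat\beta^{ls})\le\frac{C\sigma^2}n\Big(s_1L+\frac s{L^{\alpha}}\Big),\qquad \mathbb E\mathcal L(\hat\beta-\beta^*)\le\frac{C\sigma^2}n(s+s_1L).\tag{3.4}$$
*If $s/p\to0$ and $s_1L=o(s)$ with the tuning constants fixed, then*
$$\mathbb E\|X(\hat\beta-\beta^*)\|_n^2=(1+o(1))\,\sigma^2s/n.$$
*If $\mathrm{RE}_2(S^*;\xi)\ge\phi$, then (3.4) holds with $\alpha=R-1$ and with $\|u\|_2^2$ in place of $\|u_{S^*}\|_2^2$.*

The second bound in (3.4) is (1.2), in expectation and with $\mathrm{RE}_0$ in place of $\mathrm{RE}_\#$. The counterpart of the first bound in [12] has remainder $s/L$. Ours comes within any prescribed power $L^\epsilon$ of this under $\mathrm{RE}_0$. Under the condition of [12], ours is of smaller order once $R\ge3$. Under that condition $\gamma\ge A_0/\phi^2$ also suffices, which matches the order of the signal threshold in [12]; see the end of the proof of Theorem 1.

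The next theorem restores the full $\ell_2$ norm. Its extra factor involves only the relevant columns.

**Theorem 2.** *In the setting of Corollary 1, let $\Lambda$ be the largest eigenvalue of $\overline\Sigma_{S^*,S^*}$. Let $\gamma'\ge\gamma$ exceed a constant depending only on $(\xi,\phi,A,\gamma,R)$, and put $s_1'=\#\{j:0<|\beta_j^*|<4\gamma'\lambda_s\}$. There is an event $\Omega^*$ of probability at least $1-Ce^{-sL}$ such that*
$$\mathbb E\big[\|\check\beta-\beta^*\|_2^2\,1_{\Omega^*}\big]\le C\Lambda\,\frac{\sigma^2}{n}(s+s_1'L),$$
*where $C$ may also depend on $\gamma'$.*

Like the concavity parameter in [12], our tuning uses a lower bound on the RE. Our noise assumption is narrower than theirs. They allow any Gaussian covariance bounded by $\sigma^2I_n$, whereas the independence of our copies uses the exact covariance. We have not tried to optimize constants.

## 4 Lower bounds

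The first result shows that global minimizers of sorted concave PLSE do not satisfy (1.2) under $\mathrm{RE}_0$. It covers the sorted MCP and SCAD penalties at all penalty levels and all positive concavities. It makes no claim about other local solutions.

**Proposition 1.** *Let $s$ be even, $d\ge1$ an integer, $p=s(2^d+1)$ and $n=s(d+1)+1$. Let $\mathrm{Pen}(b)=\sum_j\rho_j(b_j^\#)$, where each $\rho_j$ is nonnegative, vanishes at $0$, and is constant on some interval $[t_0,\infty)$. For every sufficiently large $a$ there are a design and a set $S^*$ of size $s$ with $\overline\Sigma_{S^*,S^*}=I$ and $\mathrm{RE}_0(S^*;2)\ge1/2$, for which the following holds at $\beta^*=a1_{S^*}$. With probability tending to one as $sd\to\infty$, every global minimizer $b$ of $\|y-Xb\|_n^2/2+\mathrm{Pen}(b)$ satisfies*
$$\|X(b-\beta^*)\|_n^2\ge\sigma^2sd/(48n).$$

Here $d\asymp L$, while the risk of $\hat\beta$ on the same problem is $(1+o(1))\sigma^2s/n$ as $d\to\infty$.

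The second result shows that the norm $\|u_S\|_2$ in $\mathrm{RE}_0$ cannot be replaced by a normalized $\ell_q$ norm with $q<2$. The case $q=1$ is compatibility.

**Proposition 2.** *Fix $q\in[1,2)$ and $\Gamma\ge1$. There is $c>0$ such that, for all large $s$, $p\ge16s$ and $n\ge2p$, one can find a design and a family $\mathcal B$ of vectors with the following properties. Each member of $\mathcal B$ has exactly $s$ nonzero entries, all equal to $\Gamma\sigma\sqrt{L/n}$. Its support $S^*$ satisfies $\overline\Sigma_{S^*,S^*}=I$ and*
$$\|u_{S^*}\|_q\le2s^{1/q-1/2}\|Xu\|_n\quad\text{for all }u\in\mathbb R^p.$$
*Every estimator $\hat\mu$ obeys $\max_{\beta^*\in\mathcal B}\mathbb E\|\hat\mu-X\beta^*\|_n^2\ge c\,\sigma^2sL/n$.*

Since $\Gamma$ is arbitrary, all these signals can be taken to be strong. Hence $\mathrm{RE}_0$ gives the weakest condition in (3.1) under which (1.2) can be guaranteed.

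## A Appendix

We first prove four lemmas, then Theorem 1, Corollary 1, Theorem 2, and Propositions 1 and 2.

Divide $X$ by $\sqrt n$, responses by $\sigma\sqrt{R+1}$, and coefficients by $\sigma\sqrt{(R+1)/n}$. The columns then have unit length, $\|\cdot\|_n$ becomes the Euclidean norm $\|\cdot\|$, and $\lambda_k=A\sqrt{L_k}$. The copies are $y_i=\mu+\varepsilon_i$, where $\mu=X\beta^*$ and the $\varepsilon_i$ are independent $N(0,I_n)$.

Write $W=\|\beta^*_{S^c}\|_1$. Constants $C_\xi$ depend only on $\xi$, and constants $C$ only on $(\xi,\phi,A,\gamma,R)$. Both may change from line to line. We take $A_0\ge16$ and enlarge it finitely many times. We often use that $L_k$ is nonincreasing, $kL_k$ is increasing, and
$$1.2\,r_k\le r_{2k}\le\sqrt2\,r_k,\qquad pe^{-L_k}\le k/e^2.$$

**Lemma 1.** *Suppose $\mathrm{RE}_0(S;\xi)\ge\phi$ and $|S|=s_0$.*

*(a) For all $u$, $\|u_S\|_1\le\max\{\sqrt{s_0}\|Xu\|/\phi,\ \|u_{S^c}\|_1/\xi\}$.*

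*(b) If $s_0\ge1$, then $\phi\|u_S\|\le\|Xu\|+2\|u_{S^c}\|_1/\sqrt{s_0}$ for all $u$. If $\mathrm{RE}_2(S;\xi)\ge\phi$, the left side can be replaced by $\phi\|u\|$.*

*(c) If $k\ge s_0$ and $b$ minimizes $\|z-Xb\|+\tau_k\|b\|_1$, then for every $\beta$,*
$$\|b-\beta\|_{(k)}\le\frac{4\xi}{\xi-1}\big(\|z-X\beta\|+\tau_k\|\beta_{S^c}\|_1\big).$$

**Proof of Lemma 1.** For (a), distinguish whether $u$ lies in the cone.

For (b), averaging over random signs gives a sign vector $v$ supported on $S$ with $\|Xv\|^2\le s_0$. Let $t=\|u_{S^c}\|_1/s_0$. Since $\|u_S+tv\|_1+\|u_S-tv\|_1\ge2ts_0$, one of $u\pm tv$ lies in the cone. Hence
$$\phi(\|u_S\|-t\sqrt{s_0})\le\|Xu\|+t\sqrt{s_0},$$
and (b) follows from $\phi\le1$. The argument for $\mathrm{RE}_2$ is the same.

For (c), let $h=b-\beta$ and $Q=\|Xh\|+\tau_k\|h_{S^c}\|_1$. Comparing the objective at $b$ and $\beta$ gives
$$Q\le\tau_k\|h_S\|_1+2\|z-X\beta\|+2\tau_k\|\beta_{S^c}\|_1.$$
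By (a) and $\xi\le2$ we have $\tau_k\|h_S\|_1\le Q/\xi$. Solve for $Q$ and use $\|h\|_{(k)}\le2Q$. $\square$

**Lemma 2.** *Under the conditions of Theorem 1, there are constants $K\ge1$ and $c_1\in(0,1/2]$ depending only on $\xi$, and an event $\Omega$ and a random variable $U$ determined by $y_0$, such that:*

*(a) $\|\tilde b-\beta^*\|_{(s)}^2\le U$, where $U\le CsL$ on $\Omega$ and $\mathbb E[(1+U)1_{\Omega^c}]\le Ce^{-sL}$.*

*(b) If $s_1\le c_1s$, then on $\Omega$ we have $s\le\hat k\le Ks$ and $\|\bar b-\beta^*\|_{(\hat k)}\le r_{\hat k}/3$.*

**Proof of Lemma 2.** We begin with a noise bound that needs no eigenvalue condition; bounds of this kind are also given in [3]. Let $\eta=(\xi-1)/(2\xi+2)$ and $G_k=\{z:\|X^Tz\|_\infty\le\eta\lambda_k\}$.

Šidák's inequality [19] says that a centered Gaussian vector lies in a symmetric rectangle with probability at least the product of the marginal probabilities. For $\eta^2A^2\ge2$ it gives
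$$\mathbb P(\varepsilon_0\in G_k)\ge(1-e^{-L_k})^p\ge e^{-k}.$$
By [16], $\mathbb E\exp\{\mathrm{dist}^2(\varepsilon_0,G)/4\}\le1/\mathbb P(\varepsilon_0\in G)$ for every closed set $G$. Markov's inequality now yields
$$\mathbb P\{\mathrm{dist}(\varepsilon_0,G_k)>\sqrt k\lambda_k\}\le e^{k-A^2kL_k/4}\le e^{-2kL_k}.\tag{A.1}$$

Let $k_0$ be the dyadic integer in $[s,2s)$. Let $k^\dagger$ be the smallest dyadic integer at least $k_0$ such that $\mathrm{dist}(\varepsilon_0,G_k)\le\sqrt k\lambda_k$ for all dyadic $k\ge k^\dagger$. Set $\Omega=\{k^\dagger=k_0\}$.

Fix a dyadic $k\ge k^\dagger$ and put $h=b^k-\beta^*$. The optimality conditions give $\|Xh\|^2\le\varepsilon_0^TXh+\lambda_k(\|\beta^*\|_1-\|b^k\|_1)$, so
$$\|Xh\|^2+(1-\eta)\lambda_k\|h_{S^c}\|_1\le\sqrt k\lambda_k\|Xh\|+(1+\eta)\lambda_k\|h_S\|_1+2\lambda_kW.$$
By Lemma 1(a) and the choice of $\eta$,
$$\|Xh\|^2+\frac{\xi-1}{2\xi}\lambda_k\|h_{S^c}\|_1\le3\sqrt k\lambda_k\|Xh\|/\phi+2\lambda_kW.$$
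Note that $W\le s_1\sqrt{k/s}\,\theta_k$. Using Lemma 1(a) once more, we get
$$\|Xh\|^2+\lambda_k\|h\|_1\le C_\xi\lambda_k\theta_km_k,\qquad m_k=\frac k{\gamma\phi^2}+s_1\sqrt{k/s}\le2k.$$
For large $A_0$ it follows that
$$\|h\|_{(k)}\le C_\xi\sqrt k\,\theta_k\le\frac{r_k}3,\qquad|\mathcal A_k(b^k)\,\triangle\,S|\le\frac{2(\|h\|_1+W)}{\theta_k}\le C_\xi m_k.\tag{A.2}$$

By (A.2), $\|b^k-b^{2k}\|_{(k)}\le r_k/3+\sqrt2\,r_{2k}/3\le r_k$. Also
$$|\mathcal A_k(b^k)|\le s+C_\xi(k/A_0+\sqrt{sk}),$$
which is at most $k/4$ for $k\ge K_1s$, where $K_1$ is a large power of two depending only on $\xi$. Hence $\hat k\le k':=K_1k^\dagger$.

Since $\|\cdot\|_{(k)}$ decreases in $k$, the definitions of $\hat k$ and $\tilde b$ give
$$\|\tilde b-\beta^*\|_{(k')}\le r_{\hat k}+\sum_{\hat k\le k<k'}r_k+r_{k'}/3\le7r_{k'},$$
where the sum is over dyadic $k$. So we may take $U=49(k'/s)r_{k'}^2\le C(k^\dagger)^2L/s$, which is at most $CsL$ on $\Omega$. By (A.1), $\mathbb P(k^\dagger=2k)\le e^{-2kL_k}$ for dyadic $k\ge k_0$. Therefore
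$$\mathbb E[(1+U)1_{\Omega^c}]\le C\sum_{k\ge k_0}(kL_k)^3e^{-2kL_k}\le Ce^{-sL}.$$
This proves (a).

For (b), take $c_1$ small and $A_0$ large. On $\Omega$, (A.2) gives $|\mathcal A_{k_0}(b^{k_0})|\ge s_0-C_\xi m_{k_0}\ge s/2>k_0/4$. So $k_0$ does not pass, and $k_0<\hat k\le2K_1s$. Put $K=2K_1$ and apply (A.2) at $\hat k$. $\square$

The next lemma is the reason why false variables are cheap.

**Lemma 3.** *Let $e\sim N(0,I_n)$ be independent of a $\sigma$-field $\mathcal G$. Let $\emptyset=T_0\subseteq\dots\subseteq T_m$ be random sets such that each $T_{l+1}$ is measurable with respect to $\mathcal F_l=\sigma(\mathcal G,P_{T_0}e,\dots,P_{T_l}e)$. Then, for every $j$, every $t>0$ and every fixed set $S$,*
$$\mathbb P\Big\{\max_l|x_j^TP_{T_l}e|>t\Big\}\le2e^{-t^2/2},\qquad \mathbb E\big[\|(P_{T_m}-P_S)e\|^2\mid\mathcal G\big]\le2\,\mathbb E\big[|T_m\triangle S|\mid\mathcal G\big].$$

**Proof of Lemma 3.** We claim that $P_{T_l}^\perp e\sim N(0,P_{T_l}^\perp)$ given $\mathcal F_l$. This is clear for $l=0$. Suppose it holds for $l$. As $T_{l+1}$ is $\mathcal F_l$-measurable, $(P_{T_{l+1}}-P_{T_l})e$ and $P_{T_{l+1}}^\perp e$ are conditionally independent centered Gaussian vectors. Passing to $\mathcal F_{l+1}$ reveals only the first, so the claim holds for $l+1$.

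Consequently $\exp\{\pm tx_j^TP_{T_l}e-t^2\|P_{T_l}x_j\|^2/2\}$ are martingales, and the maximal inequality gives the first bound.

Likewise $\|P_{T_l}e\|^2-\mathrm{rank}(P_{T_l})$ is a martingale. Apply this fact to the two sequences
$$(T_0,\dots,T_m,T_m\cup S)\quad\text{and}\quad(\emptyset,\,S\cup T_0,\dots,S\cup T_m).$$
Both satisfy the hypothesis. For the second, this follows by induction from $P_{T_l}e=P_{T_l}P_{S\cup T_l}e$. With expectations conditional on $\mathcal G$, we obtain
$$\mathbb E\|(P_{T_m\cup S}-P_{T_m})e\|^2\le\mathbb E|S\setminus T_m|,\qquad\mathbb E\|(P_{T_m\cup S}-P_S)e\|^2\le\mathbb E|T_m\setminus S|.$$
The second bound follows from the triangle inequality. $\square$

**Lemma 4.** *Suppose step (b) runs at level $\lambda$ from a set $T^0$, and $|x_j^T(\varepsilon_0-P_T\varepsilon_i)|\le Z_j$ for all $j$ and all sets $T$ visited. Let*
$$\ell=\sum_{j\notin T^0}|\beta_j^*|(\lambda+Z_j).$$
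*Then the final set satisfies $\|P_T^\perp\mu\|^2\le\ell$, and at most $8\ell/\lambda^2$ of the added indices have $Z_j\le\lambda/2$.*

**Proof of Lemma 4.** At a visited set $T$, let $\rho=\|P_T^\perp\mu\|^2$, $c_j=x_j^TP_T^\perp\mu$ and $\hat c=\max_{j\notin T}|x_j^T(y_0-P_Ty_i)|$. Since $|x_j^T(y_0-P_Ty_i)-c_j|\le Z_j$,
$$\rho=\sum_{j\notin T}\beta^*_jc_j\le\ell\max(1,\hat c/\lambda).\tag{A.3}$$
At termination $\hat c\le\lambda$, which gives the first claim.

If an index with $Z_j\le\lambda/2$ is added, then $\hat c>\lambda$ and $|c_j|\ge\hat c/2$. In particular $\ell>0$. By (A.3), the new value $\rho'$ satisfies
$$\rho-\rho'\ge c_j^2\ge f(\rho),\qquad f(t)=(\lambda^2/4)\max(1,t^2/\ell^2).$$
As $f$ is nondecreasing, $\int_{\rho'}^{\rho}dt/f(t)\ge1$. These intervals do not overlap, and $\int_0^\infty dt/f(t)=8\ell/\lambda^2$. $\square$

**Proof of Theorem 1.** For $i\ge1$, let $\zeta^{(i)}$ be supported in $S$ with $X\zeta^{(i)}=P_S\varepsilon_i$. Put $\zeta^{(0)}=0$ and $\beta^{(i)}=\beta^*+\zeta^{(i)}$. Since $\overline\Sigma_{S,S}\succeq\phi^2I$, each $\zeta^{(i)}_j$ is centered Gaussian with variance at most $\phi^{-2}$, and
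$$\|\zeta^{(i)}\|_{(k)}\le1.5\,\|P_S\varepsilon_i\|\qquad(k\ge s).\tag{A.4}$$

The average of $\beta^{(R)}$ over the cyclic shifts is exactly $\hat\beta^o$. By convexity, it suffices to prove for one run that
$$\mathbb E\|\tilde b-\beta^{(R)}\|_{(s)}^2\le C(w+sL^{-\alpha}),\qquad w=s_1L+se^{-L}.\tag{A.5}$$

*Step 1: reductions.* By Lemma 2(a) and (A.4), the left side of (A.5) is at most $CsL$. This proves (A.5) if $s_1>c_1s$, or if $L$ is bounded by a constant of type $C$. So assume that $s_1\le c_1s$ and that $L$ exceeds a large such constant.

As $\varepsilon_R$ is independent of $y_0$, the event $\Omega^c$ contributes at most $Cw$. On $\Omega$, $\hat k$ takes one of a bounded number of values in $[s,Ks]$. Fix such a value $k$, and write
$$\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,1_{\Omega\cap\{\hat k=k\}}],\qquad\lambda=\lambda_k,\qquad\theta=\theta_k.$$
Then $L/4\le L_k\le L$, and $|\beta_j^*|\ge\theta$ on $S$. Since $s_0\ge k/(2K)$, Lemma 1(b) gives
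$$\|u_S\|\le\kappa\|u\|_{(k)}\quad\text{for all }u,\qquad\kappa=C_\xi/\phi^2.\tag{A.6}$$

*Step 2: the noise in one phase.* Fix a phase $i$ and let $\mathcal G=\sigma(y_0,\dots,y_{i-1})$, which contains the event defining $\mathbb E'$. The phase uses $y_i$ only through $P_Ty_i$ at the current $T$. So Lemma 3 applies, with $e=\varepsilon_i$, to the successive values of $T$ up to the end of any round, padded to a fixed length by repetition.

Let $Z_j=|x_j^T\varepsilon_0|+\max_T|x_j^TP_T\varepsilon_i|$, where the maximum is over the phase. Then $\mathbb P(Z_j>t)\le4e^{-t^2/8}$. Since $\lambda^2\ge64L$ and $\theta\ge\lambda/\phi$, we have $\mathbb EZ_j\le C$ and, for every $l\le R$,
$$\mathbb E\,\#\{j:Z_j>\lambda/2\}\le4pe^{-2L}\le w,\qquad \mathbb E\sum_{j\in S}\Big\{(Z_j-\lambda)_+^2+(|\zeta^{(l)}_j|-\theta/4)_+^2\Big\}\le Cw.\tag{A.7}$$

Let $b_0$ be the input of the phase and $b_t$ the vector after round $t$. Put $h_0=b_0-\beta^{(i-1)}$ and $h_t=b_t-\beta^{(i)}$ for $t\ge1$. With $T_{\rm end}$ the last set of the phase, define
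$$d_t^2=\mathbb E'\|h_t\|_{(k)}^2,\qquad F=\mathbb E'|T_{\rm end}\setminus S|\le p.$$

*Step 3: one round.* In round $t$, let $M=S\setminus\mathcal A_k(b_{t-1})$. Let $\zeta$ be $\zeta^{(i-1)}$ if $t=1$ and $\zeta^{(i)}$ otherwise. For $j\in M$,
$$|\beta_j^*|\le|h_{t-1,j}|+(|\zeta_j|-\theta/4)_++3\theta/4.$$
As $\theta\le|\beta_j^*|$, (A.6) and (A.7) give
$$\mathbb E'\|\beta^*_M\|^2\le32\kappa^2d_{t-1}^2+Cw.\tag{A.8}$$

Let $\ell_t$ be the quantity in Lemma 4 for this round. Only indices in $M\cup S^c$ contribute to it. For $j\in M$ we have $\lambda\le|\beta_j^*|/\gamma$, so
$$|\beta_j^*|(\lambda+Z_j)\le2\lambda|\beta_j^*|+|\beta_j^*|(Z_j-\lambda)_+\le3|\beta_j^*|^2/\gamma+\gamma(Z_j-\lambda)_+^2.$$
The indices in $S^c$ contribute at most $W(\lambda+C)\le Cs_1L$ in expectation. Thus
$$\mathbb E'\ell_t\le3\,\mathbb E'\|\beta_M^*\|^2/\gamma+Cw.\tag{A.9}$$

At the end of step (b),
$$P_Ty_i-X\beta^{(i)}=-P_T^\perp\mu+(P_T-P_S)\varepsilon_i.$$
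Also $|S\setminus T|\le|M|\le\|\beta_M^*\|^2/\gamma$, because $\theta^2\ge\gamma$. By Lemmas 3 and 4 and (A.9),
$$\mathbb E'\|P_Ty_i-X\beta^{(i)}\|^2\le2\mathbb E'\ell_t+4\mathbb E'|M|+4F\le10\,\mathbb E'\|\beta^*_M\|^2/\gamma+4F+Cw.$$
Now apply Lemma 1(c), (A.8), and the bound $\tau_k^2W^2\le Cs_1L$. We obtain
$$d_t^2\le(C_\xi\kappa^2/\gamma)\,d_{t-1}^2+C(F+w).$$
For large $A_0$ the first coefficient is at most $1/4$. Hence
$$d_t^2\le4^{-t}d_0^2+C(F+w),\qquad0\le t\le J.\tag{A.10}$$

*Step 4: false variables.* In round $t$, the number of indices outside $S$ added by step (a) is at most
$$2(\|h_{t-1}\|_1+W)/\theta\le C\{\sqrt{s/L}\,\|h_{t-1}\|_{(k)}+w/L\}.\tag{A.11}$$
By Lemma 4, (A.8) and (A.9), the expected number of indices with $Z_j\le\lambda/2$ added by step (b) is at most $C(d_{t-1}^2+w)/L$. Every other index is added at most once in the phase, and (A.7) bounds their expected number. Therefore
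$$F\le w+C\sum_{t=0}^{J-1}\Big\{\sqrt{s/L}\;d_t+\frac{d_t^2+w}{L}\Big\}.$$
Inserting (A.10) gives
$$F\le w+C\Big\{\sqrt{s/L}\;d_0+\frac{d_0^2}L+J\sqrt{\frac{s(F+w)}L}+\frac{J(F+w)}L\Big\}.$$
Since $J\le1+\log_2L$ and $L$ is large, the last two terms contribute at most $(F+w)/2+CJ^2s/L$. We solve for $F$ and use (A.10) with $4^{-J}\le16/L^2$ to get
$$d_J^2\le C\Big\{w+\sqrt{s/L}\;d_0+\frac{d_0^2}L+\frac{s(\log L)^2}L\Big\}.\tag{A.12}$$

*Step 5: the phases.* Let $D_i$ be the value of $d_J$ in phase $i$. It is also the value of $d_0$ in phase $i+1$. By Lemma 2(b), the initial value satisfies $D_0^2\le CsL$.

Put $\alpha_i=1-2^{1-i}$, so that $\alpha_0=-1$ and $\alpha_i=(1+\alpha_{i-1})/2<1$. Using $\sqrt{sw/L}\le w+s/L$ in (A.12), induction gives
$$D_i^2\le C(w+sL^{-\alpha_i}),\qquad i\le R.$$

If $\mathrm{RE}_2(S;\xi)\ge\phi$, then (A.6) holds with $\|u\|$ on the left. An index outside $S$ added in step (a) has $|h_{t-1,j}|>\theta/4$ or $|\beta_j^*|>\theta/4$. So (A.11) can be replaced by $C(\|h_{t-1}\|_{(k)}^2+w)/L$. The square-root terms in Step 4 disappear, leaving $D_i^2\le C(w+D_{i-1}^2/L)$. In both cases,
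$$D_R^2\le C(w+sL^{-\alpha}).$$

*Step 6: the output.* Let $b$ be the last iterate. We have $\|\tilde b-b\|_{(k)}=(\|b-\bar b\|_{(k)}-r_k)_+$. By Lemma 2(b) and (A.4),
$$\|\tilde b-\beta^{(R)}\|_{(k)}\le2\|b-\beta^{(R)}\|_{(k)}+\big(1.5\|P_S\varepsilon_R\|-2r_k/3\big)_+.$$
Now $r_k\ge A^2\sqrt{sL}$ and $\mathbb P(\|P_S\varepsilon_R\|>\sqrt s+t)\le e^{-t^2/2}$. So the last term has second moment at most $Ce^{-L}$. As $\|\cdot\|_{(s)}\le\sqrt K\|\cdot\|_{(k)}$, summing over the possible values of $k$ proves (A.5). $\square$

The power $\phi^{-4}$ in the condition on $\gamma$ was used only through $\kappa^2$ in Step 3. Suppose $\mathrm{RE}_\#\ge\phi$ at a support of size $s$. Then $\|u\|\le\max\{\|Xu\|/\phi,\|u\|_1/\sqrt s\}$ for all $u$. We may then take $\kappa=C_\xi/\phi$, so that $\gamma\ge A_0/\phi^2$ suffices.

**Proof of Corollary 1.** The set $S=\{j:|\beta_j^*|\ge\theta_s\}\subseteq S^*$ satisfies (3.2) and inherits the RE condition. The vector $\hat\beta^{ls}-\hat\beta^o$ is supported in $S^*$, and its image under $X$ is $(P_{S^*}-P_S)\varepsilon$. Hence $\mathbb E\mathcal L(\hat\beta^{ls}-\hat\beta^o)\le Cs_1$. Similarly $\mathbb E\mathcal L(\hat\beta^{ls}-\beta^*)\le Cs$.

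Lemma 1(b) at $S^*$ gives $\mathcal L(u)\le C\|u\|_{(s)}^2$, and also $\|u\|^2\le C\|u\|_{(s)}^2$ under $\mathrm{RE}_2$. So (3.4) follows from Theorem 1. In the original units, the prediction risk of $\hat\beta^{ls}$ is exactly $\sigma^2s/n$. The asymptotic statement follows from Minkowski's inequality. $\square$

**Proof of Theorem 2.** Let $\Omega^*$ be the intersection of the events $\Omega$ of the $R+1$ runs. We argue on $\Omega^*$ and put $h=\hat\beta-\beta^*$. By Lemma 2(a), $\|h\|_1\le C_1s\lambda_s$, where $C_1$ does not depend on $\gamma'$.

*The set $T$.* Let $f=|T\setminus S^*|$. If $\hat m\ge1$, then
$$f\le\frac{C_1s\lambda_s}{\gamma'\lambda_{\hat m}}\le\frac{C_1\max(s,\hat m)}{\gamma'}\le\frac{C_1(s+f)}{\gamma'}.$$
So $f\le\phi^2s/72$ when $\gamma'\ge73C_1/\phi^2$. This is trivially true if $\hat m=0$.

Let $M=S^*\setminus T$, so that $\hat m\ge s-|M|$. The $l$-th largest $|\hat\beta_j|$ with $j\in M$ is at most $\gamma'\lambda_{\hat m+l}\le\gamma'\lambda_{s-|M|+l}$. The $\lambda_j$ decrease, and $s^{-1}\sum_{j\le s}L_j\le L+1\le1.5L$. Hence $\|\hat\beta_M\|^2\le1.5(\gamma'\lambda_s)^2|M|$.

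Moreover $|M|\le s_1'+\|\beta_M^*\|^2/(4\gamma'\lambda_s)^2$. Therefore
$$\|\beta_M^*\|^2\le2\|h_{S^*}\|^2+3(\gamma'\lambda_s)^2s_1'+\tfrac3{16}\|\beta_M^*\|^2,$$
which gives
$$\|\beta^*_M\|^2\le C(\|h_{S^*}\|^2+s_1'L).\tag{A.13}$$

*The iteration.* For $u$ supported in $T$, let $H(u)=\|u\|^2+\kappa_0\|Xu\|^2$. Every $\omega\in\mathscr D$ satisfies $\sum_j\omega_ju_j^2\le H(u)/9$. By Lemma 1(b),
$$\|u_{S^*}\|^2\le\frac{2\|Xu\|^2}{\phi^2}+\frac{8f}{\phi^2s}\|u\|^2\le\frac{H(u)}9.$$
So the indicator of $S^*\cap T$ belongs to $\mathscr D$.

Let $u=c-\beta_T^*$ before an iteration, and let $u'$ be its value afterwards. Comparing the maximizer $\omega$ with this indicator gives
$$\sum_{j\in S^*\cap T}(1-\omega_j)c_j^2\le\sum_{j\in T\setminus S^*}\omega_ju_j^2\le H(u)/9.$$
It follows that
$$\sum_{j\in T}(1-\omega_j)(\beta_j^*)^2\le2H(u)/9+2\|u_{S^*}\|^2\le4H(u)/9.$$
The new $c$ minimizes a nonnegative quadratic function. Expand that function around its minimizer and evaluate it at $\beta_T^*$. With $\delta=\|X(\hat\beta-\beta_T^*)\|$, this yields
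$$\tfrac89H(u')\le\sum_{j\in T}(1-\omega_j)(u_j')^2+\kappa_0\|Xu'\|^2\le\tfrac49H(u)+\kappa_0\delta^2.$$

Initially $H(u)\le(1+\kappa_0)\|h\|_1^2$. After $\lceil\log_2p\rceil$ iterations,
$$\|\check\beta-\beta_T^*\|^2\le(1+\kappa_0)\|h\|_1^2/p+\tfrac94\kappa_0\delta^2.$$
Finally, $\delta\le\|Xh\|+\sqrt\Lambda\|\beta_M^*\|$ and $\Lambda\ge1$. By (A.13),
$$\|\check\beta-\beta^*\|^2\le C\Lambda\{\mathcal L(h)+s_1'L\}.$$
Take expectations, and use (3.4) with $s_1\le s_1'$. $\square$

In the last two proofs we rescale so that the columns have unit length and $\varepsilon\sim N(0,I_n)$.

**Proof of Proposition 1.** Let $v$, $e_i$ and $e_{il}$, for $i\le s$ and $l\le d$, be an orthonormal basis of $\mathbb R^n$. Block $i$ consists of the relevant column $e_i$ and the irrelevant columns
$$x_{i,\omega}=\nu\Big(ae_i+\frac12\sum_l\omega_le_{il}\Big)+(-1)^i\sqrt{1-\nu^2(a^2+d/4)}\;v,\qquad\omega\in\{-1,1\}^d.$$
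Take $\nu>0$ so small that the root is real, $1/\nu\ge t_0$, and $4\nu a\sqrt s\le1$. For $u$ in the cone with $\xi=2$, projecting on the span of the $e_i$ gives
$$\|Xu\|\ge\|u_{S^*}\|-\nu a\|u_{(S^*)^c}\|_1\ge\|u_{S^*}\|/2.$$

Let $b'$ put the coefficient $1/\nu$ on one column $x_{i,\omega}$ in each block, namely the one with $\omega_l=\mathrm{sgn}(e_{il}^T\varepsilon)$. The $v$-components cancel because $s$ is even. Therefore
$$\frac{\|\varepsilon\|^2-\|y-Xb'\|^2}2=G:=\sum_{i,l}\Big(\frac{|e_{il}^T\varepsilon|}2-\frac18\Big).$$
Each summand has mean $(2\pi)^{-1/2}-1/8>1/4$. So with probability tending to one, $G\ge sd/4$ and $\|\varepsilon\|^2\le3sd$.

Let $b$ be a global minimizer and $h=b-\beta^*$. If some block has no coefficient of magnitude at least $t_0$, then $\|Xh\|\ge a-pt_0\ge\sqrt{sd}$ for large $a$. Otherwise $\mathrm{Pen}(b)\ge\mathrm{Pen}(b')$, so $\|y-Xb\|\le\|y-Xb'\|$. This implies $\varepsilon^TXh\ge G$, and hence $\|Xh\|^2\ge G^2/\|\varepsilon\|^2\ge sd/48$. $\square$

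**Proof of Proposition 2.** Let $B=\lfloor p/s\rfloor\ge16$, so that $L/2\le\log B\le L$. Put
$$a=\Gamma\sqrt L,\qquad\nu=\frac{\sqrt{\log B}}{2a}\in\Big[\frac1{3\Gamma},\frac12\Big],\qquad m=\lfloor s\nu^{2q/(2-q)}\rfloor.$$
For large $s$ we have $m\ge c's$, where $c'>0$ depends only on $q$ and $\Gamma$.

Take orthonormal vectors $e_1,\dots,e_p,v_1,\dots,v_m$, and form $m$ disjoint clusters of $B$ indices. Let $x_j=\nu e_j+\sqrt{1-\nu^2}\,v_i$ for $j$ in cluster $i$, and $x_j=e_j$ outside the clusters. A support $S^*$ consists of one index from each cluster and $s-m$ fixed indices outside them. Let $\mathcal B$ consist of the vectors $a1_{S^*}$. The columns in $S^*$ are orthonormal, and by Hölder's inequality
$$\|u_{S^*}\|_q\le\big(s^{1/q-1/2}+m^{1/q-1/2}/\nu\big)\|Xu\|\le2s^{1/q-1/2}\|Xu\|.$$

Choose the active indices of the clusters independently and uniformly. In the coordinates $e_j$ of one cluster, the possible means are $\nu ae_j$, and the remaining data are independent of these coordinates and of the active index. The pairwise Kullback–Leibler divergences equal $\nu^2a^2=(\log B)/4$. By Fano's inequality, any rule misidentifies the active index with probability at least $1-1/4-\log2/\log B\ge1/2$.

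Apply this to the rule that picks the mean nearest to $\hat\mu$. When it errs, the squared error of $\hat\mu$ in these coordinates is at least $\nu^2a^2/2=(\log B)/8$. Summing over the clusters, the Bayes risk is at least $m(\log B)/16\ge c'sL/32$. $\square$
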